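# Margin-Independent Online Multiclass Learning with Distance-Based Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multiclass classification when the labels come from a nearest neighbor partition with $k$ hidden centers in $\mathbb R^d$. Guruganesh, Liu, Schneider and Wang bounded the total similarity gap between the guessed and the best center by $O(k^2d\log d)$. They asked whether one can also control a larger loss, the distance from each query to the guessed cell. We show that the total distance can be kept to $O(kd\log k)$, for any number of queries and with no separation assumption. For $5\le k\le 2^d$ we determine the optimal total distance up to a constant factor outside a window around $k=d$, and up to $O(\log d)$ inside it. A randomized version of the algorithm also has total gap $O(k\sqrt d+k\log^2k)$ for Euclidean similarity, where earlier results give $O(kd)$. Finally, under the Learning with Errors assumption, every polynomial-time learner has total distance almost linear in the number of queries.

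## 1 Introduction

In online multiclass classification, a learner labels a stream of query points and is told the right label after each guess. Even for thresholds on a line, an adversary can force mistakes forever by placing queries ever closer to the boundary. The classical remedy is to assume a margin. Guruganesh, Liu, Schneider and Wang [GLSW21] proposed instead to charge each guess by how wrong it is.

Suppose the labels come from a nearest neighbor partition with $k$ centers in the unit ball of $\mathbb R^d$. There are two natural charges. The *distance loss* of guessing $i$ is the distance from the query to the cell of center $i$. The *gap loss* is the amount by which center $i$ is less similar to the query than the best center. The gap is at most twice the distance, and it can be far smaller. With centers $\pm\epsilon$ on the line and query $1$, the wrong guess has gap $2\epsilon$ and distance $1$.

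The distance loss motivates [GLSW21], but their main theorem concerns the gap. It gives total expected gap $O(k^2d\log d)$ for inner-product or Euclidean similarity, independent of the number of rounds $T$. In their final appendix they observe that cells are discontinuous in the centers, so that learning the centers accurately does not control the distance. They leave the distance loss as an open question. We answer it, with a bound that improves their dependence on $k$ as well.

### 1.1 Our Results

All results hold for both inner-product and Euclidean similarity unless we say otherwise. Throughout,
$$D=kd+k\min(k,d)\log k=O(kd\log k).$$

#### 1.1.1 Learning Nearest Neighbor Partitions

**Theorem 1** (Restatement of Theorem 10). *There is a deterministic algorithm whose total distance loss is $O(D)$.*

The main step is to cover the set of all partitions in Hausdorff distance. Thin cells prevent us from rounding the centers, so we describe each cell in its own affine coordinates. Storing these descriptions separately would take about $k^2d$ numbers. We show that they are low-degree rational functions of only $O(kd)$ parameters, and count them together.

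#### 1.1.2 Learning Under Both Losses

**Theorem 2** (Restatement of Theorem 12). *There is a randomized algorithm with expected total distance loss $O(D)$ whose expected total gap loss is, at the same time, $O(k\sqrt d)$ for inner-product similarity and $O(k\sqrt d+k\log^2k)$ for Euclidean similarity.*

The table compares these bounds with the best we know to follow directly from earlier work. The lower bounds hold for $5\le k\le2^d$ and are stated in Section 5.

| Loss | [GLSW21] | Later work | Theorem 2 | Lower bound |
|---|---|---|---|---|
| Distance | open | none | $O(D)$ | $\Omega(kd\log(2+k/d))$ |
| Gap, Euclidean | $O(k^2d\log d)$ | $O(kd)$ [Dew26] | $O(k\sqrt d+k\log^2k)$ | $\Omega(k\sqrt d)$ |
| Gap, inner product | $O(k^2d\log d)$ | $O(k\sqrt d)$ [Sak26, GGL+26] | $O(k\sqrt d)$ | $\Omega(k\sqrt d)$ |

The Euclidean gap bound improves on $O(kd)$ whenever $\log k=o(\sqrt d)$, and it is optimal for $k\le 2^{d^{1/4}}$. In the last row, only the simultaneous guarantee is new.

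#### 1.1.3 Lower Bounds

**Theorem 3** (Restatement of Theorem 15). *For $5\le k\le2^d$, every algorithm has expected total distance loss $\Omega(kd\log(2+k/d))$ on some instance.*

The optimal distance loss is therefore $\Theta(kd)$ for $5\le k\le d/\log d$. It is $\Theta(kd\log k)$ for $d^{1+\epsilon}\le k\le2^d$, for any fixed $\epsilon>0$. Between these ranges our bounds differ by a factor $O(\log d)$, which we have not closed. We do not determine the rate for $k>2^d$.

Unlike the algorithms of [GLSW21] and [GGL+26], ours are not efficient. For the distance loss this is unavoidable.

**Theorem 4** (Restatement of Theorem 17). *Under the Learning with Errors assumption, no polynomial-time algorithm has expected total distance loss $\mathrm{poly}(k,d)\,T^{1-\epsilon}$ for any constant $\epsilon>0$.*

### 1.2 Mistake Bounds

A *robust mistake bound* [GLSW21] counts the rounds whose loss exceeds $\gamma$, while allowing other queries to lie arbitrarily near a boundary. That paper obtains $O(k^2d\log d/\gamma)$ for the gap. The algorithm of Theorem 1 has at most $O(D+kd\log(2/\gamma))$ rounds with distance loss above $\gamma$, for all $\gamma\in(0,2]$ at once.

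**Related work.** The inner-product gap problem is a case of contextual recommendation [GGK+21], also called online inverse linear optimization. The hidden utility is $k^{-1/2}(x_1,\dots,x_k)$, where the $x_i$ are the centers, and the actions for a query $q$ are $e_i\otimes q$. In dimension $n$, regret $O(n)$ was obtained by Dewasurendra [Dew26] and then efficiently by Cai et al. [CGG+26]. The optimal $O(\sqrt n)$ is due to Sakaue [Sak26], with an efficient algorithm by Gupta et al. [GGL+26]. Taking $n=kd$ and rescaling by $\sqrt k$ gives $O(k\sqrt d)$.

Dewasurendra's method applies to any reward class with small covers, and covering the centers gives $O(kd)$ for the Euclidean gap. Our voting rule in Section 3.2 is his multiscale version of the weight-doubling rule of Joshi et al. [JLB+25]. Our contribution there is the cover. Stability results for Voronoi cells, such as [Ree11], assume separated centers. Our cover instead uses maximum-volume bases, as in barycentric spanners [AK08] and Rothvoß's counting of polytopes [Rot13], together with sign-pattern counting as in [GJ95].

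Section 4 uses Sakaue's comparison matrices and their analysis, the potential-balancing linear program of [GLSW21], and volumetric spanners [HK16, BMV23]. Section 5.3 uses the observation of Klivans and Sherstov [KS09] that lattice decryption is an intersection of quadratic threshold functions.

## 2 Model

**Notation.** We write $\mathbb B_d$ for the closed Euclidean unit ball and $\|\cdot\|$ for the Euclidean norm. The distance to the empty set is infinite, and $\log$ has base two. We assume $k\ge2$.

### 2.1 Online Multiclass Learning

There are hidden centers $x_1,\dots,x_k\in\mathbb B_d$, not necessarily distinct. The similarity is $\delta(q,x)=-\langle q,x\rangle$ or $\delta(q,x)=\|q-x\|$. The cell $R_i\subseteq\mathbb R^d$ consists of the points $z$ for which $i$ minimizes $\delta(z,x_i)$.

In round $t$ an adversary, knowing the past, fixes $q_t\in\mathbb B_d$ and a label $y_t$ with $q_t\in R_{y_t}$. The learner sees $q_t$, guesses $I_t\in[k]$, and then sees $y_t$. It does not observe its losses, which are
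$$\ell(q,i)=\operatorname{dist}(q,R_i\cap\mathbb B_d),\qquad \operatorname{gap}(q,i)=\delta(q,x_i)-\min_j\delta(q,x_j).$$
Every cell meets $\mathbb B_d$, since it contains $0$ or $x_i$. Both losses lie in $[0,2]$. The function $\operatorname{gap}(\cdot,i)$ is 2-Lipschitz and vanishes on $R_i$, so $\operatorname{gap}\le2\ell$. Our lower bounds hold for the smaller loss $\operatorname{dist}(q,R_i)$, so all results hold whether or not cells are cut off at the ball.

Put $X_i=(x_i,0)$ for inner-product similarity and $X_i=(x_i,-\|x_i\|^2/2)$ for Euclidean similarity. With $f_i(z)=\langle X_i,(z,1)\rangle$, in both cases
$$R_i=\{z: f_i(z)\ge f_j(z)\text{ for all }j\}.\tag{1}$$

### 2.2 Sign Patterns and Comparison Matrices

We use two results from the literature.

**Lemma 5** ([War68]; see [GJ95] for this form). *A list of $m\ge1$ real polynomials of degree at most $\Delta\ge1$ in $n$ variables takes at most $(8e\Delta m)^n$ sign vectors in $\{-,0,+\}^m$.*

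**Lemma 6** ([Sak26, Sections 2.3 and 3]). *Fix $n$, and for $j\ge0$ let $n_j=\binom{n+2\cdot4^j+2}{n}$. Then $\sum_j2^{-j}\ln n_j=O(\sqrt n)$. There are unit vectors $\phi_j(u)\in\mathbb R^{n_j}$ for $u\in\mathbb B_n$, and symmetric matrices $H_j(v)=-H_j(-v)$ of operator norm at most one for unit $v\in\mathbb R^n$, with the following property. For $z=2^j\langle u,v\rangle$ and some $\theta=\theta(j,u,v)\in[1/2,2]$,*
$$\phi_j(u)^\top H_j(v)\phi_j(u)=\theta\sqrt2\,z^3e^{-z^2},\qquad \phi_j(u)^\top H_j(v)^2\phi_j(u)=\theta\,(z^2+z^4/2)\,e^{-z^2}.$$

## 3 Learning Nearest Neighbor Partitions

### 3.1 Covering the Partitions

A *diagram* is a tuple $R=(R_1,\dots,R_k)$ of the form (1), for arbitrary affine functions $f_i$, in which every cell meets $\mathbb B_d$. For tuples of closed convex sets that meet the ball, let $\mathsf h(R,R')$ be the maximum over $i$ of the Hausdorff distance between $R_i\cap\mathbb B_d$ and $R_i'\cap\mathbb B_d$.

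**Theorem 7.** *For $0<\epsilon\le1$, the diagrams can be divided into $\exp(O(D+kd\log(1/\epsilon)))$ classes of $\mathsf h$-diameter at most $\epsilon$.*

The next lemma, proved in Appendix A, handles the boundary of the ball.

**Lemma 8.** *Let $P$ be a closed convex set that meets $\mathbb B_d$. If $z\in\mathbb B_d$ and $\operatorname{dist}(z,P)\le\zeta\le1$, then $\operatorname{dist}(z,P\cap\mathbb B_d)\le3\sqrt\zeta$.*

The following bound proves Theorem 7 when $k\ge d$. Appendix A deduces the case $k<d$ from it by projection.

**Lemma 9.** *For $0<\epsilon\le 1$, the diagrams can be divided into $\exp(O(kd\log(kd/\epsilon)))$ classes of $\mathsf h$-diameter at most $\epsilon$.*

*Proof.* We give each diagram a signature, show that diagrams with equal signatures are close, and count the signatures.

*Giving the cells an interior.* Let $P_i=\{z:f_j(z)-f_i(z)\le1\text{ for all }j\}$. Multiplying all the $f_j$ by a growing positive constant leaves $R_i$ unchanged, while the compact sets $P_i\cap\mathbb B_d$ decrease to $R_i\cap\mathbb B_d$. So we may choose the functions representing $R$ such that $\mathsf h(R,P)\le\epsilon/3$. Since $P_i$ contains a neighborhood of $R_i$, the convex set $K_i=P_i\cap\mathbb B_d$ has nonempty interior. Let $c_i$ be its centroid.

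*Coordinates for one cell.* Fix $i$ and drop it from $P_i,K_i,c_i$. The $j$th inequality of $P$ reads $\langle\nu_j,z-c\rangle\le\sigma_j$, where
$$\nu_j=\nabla(f_j-f_i),\qquad \sigma_j=1-(f_j-f_i)(c).$$
We have $\sigma_j>0$. If $\nu_j\ne0$, this is because $c$ is an interior point. Otherwise $f_j-f_i$ is constant, and it is nonpositive because $R_i\neq\emptyset$.

Append $(\nu_{k+l},\sigma_{k+l})=(e_l,2)$ for $l\in[d]$, and put $a_j=\nu_j/\sigma_j$. Then $\langle a_j,z-c\rangle\le1$ on $K$ for all $j\le k+d$. The classical centroid inclusion $-(K-c)\subseteq d(K-c)$ gives
$$|\langle a_j,z-c\rangle|\le d\qquad(z\in K,\ j\le k+d).\tag{2}$$
Choose $d$ of the vectors $a_j$ with largest absolute determinant, and make them the rows of a matrix $A$. The appended vectors ensure that $A$ is invertible. By Cramer's rule, $\lambda_j=A^{-\top}a_j$ lies in $[-1,1]^d$ for every $j$. Note that $2\lambda_{k+l}$ is the $l$th row of $A^{-1}$.

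Set $\zeta=\epsilon^2/(405d^5)$. For each cell, the *signature* records the $d$ chosen indices and all coordinates of $c,\lambda_1,\dots,\lambda_{k+d}$, rounded down to multiples of $\zeta$.

*Equal signatures give close diagrams.* Let primes denote a second diagram with the same signature. Take $z\in K$ and put $w=A(z-c)$. Then $\langle\lambda_j,w\rangle\le1$ for all $j$, and $\|w\|_1\le d^2$ by (2). Hence $\langle\lambda'_j,w\rangle\le1+d^2\zeta$. Put
$$w'=\frac{w}{1+d^2\zeta},\qquad z'=c'+(A')^{-1}w'.$$
Then $\langle a_j',z'-c'\rangle=\langle\lambda_j',w'\rangle\le1$, so $z'\in P'$. We have $z_l=c_l+2\langle\lambda_{k+l},w\rangle$ and the same identity with primes. Thus
$$|z_l-z_l'|\le\zeta+2\zeta\|w\|_1+2\|w-w'\|_1\le5d^4\zeta .$$
So $\|z-z'\|\le5d^5\zeta=\epsilon^2/81$, and Lemma 8 gives $\operatorname{dist}(z,K')\le\epsilon/3$. By symmetry $\mathsf h(P,P')\le\epsilon/3$ for the whole tuples, and therefore $\mathsf h(R,R')\le\epsilon$.

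*Counting signatures.* There are at most $(k+d)^{kd}$ choices of indices for all cells together. Fix one. Regard the coefficients of $f_1,\dots,f_k$ and the coordinates of $c_1,\dots,c_k$ as at most $3kd$ free variables. Forgetting that the $c_i$ are centroids can only increase the count.

Each $\nu_j$ has degree at most one in these variables, and each $\sigma_j$ has degree at most two. For a given cell, let $E$ be the matrix of the chosen rows $\nu_b$, and let $E_{b\leftarrow j}$ have $\nu_j$ in place of $\nu_b$. The coordinate of $\lambda_j$ belonging to the chosen index $b$ is
$$\frac{\sigma_b\det E_{b\leftarrow j}}{\sigma_j\det E}.$$
So every number to be rounded is a ratio $F/G\in[-1,1]$ of polynomials of degree at most $d+2$, with $G\neq0$ at the point in question. Its rounded value is determined by the signs of $G$ and of $F-\tau G$, as $\tau$ ranges over the multiples of $\zeta$ in $[-1,1]$. Over all cells this makes $\mathrm{poly}(k,d,1/\epsilon)$ polynomials. By Lemma 5 they have $\exp(O(kd\log(kd/\epsilon)))$ sign vectors. ∎

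### 3.2 From Covers to an Algorithm

For $j\ge1$, let $\mathcal N_j$ contain one diagram from each class of Theorem 7 with $\epsilon=2^{-j}$. A *hypothesis* is a pair $h=(j,R')$ with $R'\in\mathcal N_j$. Its initial weight is $w_h=2^{-j}/|\mathcal N_j|$. In round $t$, define its votes and the weighted totals by
$$a_h(i)=\mathbf 1\{\operatorname{dist}(q_t,R_i'\cap\mathbb B_d)\le2^{-j}\},\qquad V_t(i)=\sum_hw_ha_h(i).$$
After the round, multiply $w_h$ by $1+a_h(y_t)-a_h(I_t)$.

Let $Z_t$ be the total weight before round $t$, so that $Z_1=1$. Let $N(\gamma)$ count the rounds $t\le T$ with $\ell(q_t,I_t)>\gamma$. However the guesses are made,
$$Z_{t+1}-Z_t=V_t(y_t)-V_t(I_t),\tag{3}$$
$$N(\gamma)\le\log Z_{T+1}+O\big(D+kd\log(2/\gamma)\big)\qquad(0<\gamma\le2).\tag{4}$$
Equation (3) is immediate. For (4), take the least $j\ge1$ with $2^{1-j}\le\gamma$, and let $h=(j,R')$ represent the class of the true partition. It always votes for $y_t$, so its weight never falls. In particular $Z_t>0$. It never votes for a label whose loss exceeds $2^{1-j}$, so its weight doubles in each round counted by $N(\gamma)$. Hence $2^{N(\gamma)-j}/|\mathcal N_j|\le Z_{T+1}$, and Theorem 7 gives (4).

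**Theorem 10.** *Guessing $I_t\in\arg\max_iV_t(i)$ gives $N(\gamma)=O(D+kd\log(2/\gamma))$ for all $T$ and all $\gamma\in(0,2]$. The total distance loss is $O(D)$.*

*Proof.* By (3) we have $Z_{T+1}\le1$, so (4) gives the first claim. The total loss is $\int_0^2N(\gamma)\,d\gamma=O(D)$. ∎

## 4 Learning Nearest Neighbor Partitions Under Both Losses

### 4.1 Linearizing the Gap

The Euclidean gap is a difference of squared distances divided by a sum of distances, and this denominator can be small. It is at least the distance between the two centers, so we normalize each pair of centers by that distance. Treating the pairs separately would give $k^2$ unknown vectors. We show that $2k$ suitably chosen pairs represent all the others.

A *template* of dimension $n$ assigns a unit vector $v(q,i,j)=-v(q,j,i)\in\mathbb R^n$ to each $q\in\mathbb B_d$ and each ordered pair of distinct labels.

**Lemma 11.** *For each similarity there is a finite family $\mathcal V$ of templates of dimension $n\le2k(d+1)$ with the following property. For any centers there are $v\in\mathcal V$ and $u\in\mathbb B_n$ such that, whenever $q\in R_y\cap\mathbb B_d$ and $i\ne y$, the number $r=\langle u,v(q,i,y)\rangle$ is nonnegative and*
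$$\operatorname{gap}(q,i)\le12\min(1,\sqrt k\,r)+2\min(\ell(q,i),1/d).\tag{5}$$
*For inner-product similarity, $|\mathcal V|=1$ and the last term can be omitted. For Euclidean similarity, $\log|\mathcal V|=O(k\log k+k\log\log4d)$.*

*Proof.* Put $\hat q=(q,1)/\|(q,1)\|$. For inner products, take $u=k^{-1/2}(X_1,\dots,X_k)$ and $v(q,i,j)=(e_j-e_i)\otimes\hat q/\sqrt2$. Then $r\ge\operatorname{gap}(q,i)/(2\sqrt k)$, which suffices since $\operatorname{gap}\le2$.

For Euclidean similarity, let $\rho_{ij}$ be the least number $2^m/d$, with integer $m\ge0$, that is at least $\|x_i-x_j\|$. The vectors $(e_j-e_i)/\rho_{ij}$ span $\mathbf 1^\perp\subset\mathbb R^k$. Choose a list $b_1,\dots,b_{2k}$ of them, with repetition allowed, that maximizes the determinant of $\Sigma=\sum_sb_sb_s^\top$ on $\mathbf 1^\perp$. All inverses below are taken on this subspace.

The numbers $b_s^\top\Sigma^{-1}b_s$ sum to $k-1$, so one of them is below $1/2$. Deleting that vector multiplies the determinant by at least $1/2$. Then inserting any candidate $b$ multiplies it by at least $1+b^\top\Sigma^{-1}b$. Maximality gives $b^\top\Sigma^{-1}b\le1$.

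Define $c^{ij}\in\mathbb R^{2k}$ by $c^{ij}_s=b_s^\top\Sigma^{-1}(e_j-e_i)$. Then
$$\sum_sc^{ij}_sb_s=e_j-e_i,\qquad 0<\|c^{ij}\|\le\rho_{ij}.$$
Set $v(q,i,j)=(c^{ij}/\|c^{ij}\|)\otimes\hat q$. This template depends only on the list, and there are at most $(k^2(\log d+3))^{2k}$ possible lists. Their templates form $\mathcal V$.

Let $X$ be the matrix with columns $X_i$. Since $\|X_i-X_j\|\le\sqrt2\|x_i-x_j\|$, the vector $u=(Xb_1,\dots,Xb_{2k})/(2\sqrt k)$ lies in the unit ball. Moreover,
$$r=\frac{\langle X_y-X_i,\hat q\rangle}{2\sqrt k\,\|c^{iy}\|}\ge\frac{f_y(q)-f_i(q)}{2\sqrt{2k}\,\rho_{iy}}\ge0 .$$
If $\|x_i-x_y\|>1/d$, then $\rho_{iy}\le2\|x_i-x_y\|$, and the triangle inequality gives
$$\operatorname{gap}(q,i)=\frac{2(f_y(q)-f_i(q))}{\|q-x_i\|+\|q-x_y\|}\le\frac{4(f_y(q)-f_i(q))}{\rho_{iy}}\le12\sqrt k\,r .$$
Otherwise the gap is at most $\min(1/d,2\ell(q,i))$. Together with $\operatorname{gap}\le2$, this proves (5). ∎

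### 4.2 Combining the Potentials

**Theorem 12.** *There is a randomized algorithm that, for every $T$, has expected total distance loss $O(D)$. Its expected total gap loss is $O(k\sqrt d)$ for inner-product similarity and $O(k\sqrt d+k\log^2k)$ for Euclidean similarity.*

*Proof.* We keep the weights of Section 3.2. For each $j\ge0$ we also keep a symmetric matrix $W_j$ of order $n_j|\mathcal V|$, initially zero. In round $t$ define
$$B_j(i,y)=\bigoplus_{v\in\mathcal V}H_j(v(q_t,i,y))\quad(i\neq y),\qquad B_j(i,i)=0.$$
After the round, add $\eta B-\eta^2B^2$ to $W_j$, where $B=B_j(I_t,y_t)$. The absolute constant $\eta\le1/2$ is chosen below. Put
$$\omega_j=\min(1,\sqrt k\,2^{-j}),\qquad \Psi_t=\sum_{j\ge0}\omega_j\ln\operatorname{Tr}e^{W_j}\quad\text{(before round $t$)}.$$
Since $\sum_j\omega_j=O(\log k)$, Lemma 6 gives
$$\Psi_1=O(k\sqrt d+\log k\cdot\log|\mathcal V|).\tag{6}$$
Our potential is $\Phi_t=\ln Z_t+\alpha\Psi_t$, where $\alpha=D/\Psi_1$. Thus $\Phi_1=D$.

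*Choosing the guess.* For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$. The Golden–Thompson inequality then gives
$$\operatorname{Tr}e^{W+\eta B-\eta^2B^2}\le\operatorname{Tr}e^W+\eta\operatorname{Tr}(e^WB).$$
With (3) and $\ln(1+z)\le z$, we obtain $\Phi_{t+1}-\Phi_t\le M(I_t,y_t)$, where
$$M(i,y)=\frac{V_t(y)-V_t(i)}{Z_t}+\alpha\eta\sum_j\omega_j\frac{\operatorname{Tr}(e^{W_j}B_j(i,y))}{\operatorname{Tr}e^{W_j}} .$$
This matrix is antisymmetric and is known before the guess. By the minimax theorem there is a distribution $p$ on $[k]$ with $\sum_ip_iM(i,y)\le0$ for every $y$. We draw $I_t$ from $p$. Hence $\mathbb E\,\Phi_{T+1}\le D$.

*Growth of $\Psi$.* Take $u,v$ from Lemma 11. Let $\phi_j$ be $\phi_j(u)$ placed in the block of $v$. Put $r_t=\langle u,v(q_t,I_t,y_t)\rangle\in[0,1]$, with $r_t=0$ if $I_t=y_t$, and let $\mu_t=\min(1,\sqrt k\,r_t)$. We claim that, for absolute constants $c_1,c_2>0$,
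$$\sum_j\omega_j\phi_j^\top B_j(I_t,y_t)\phi_j\ge c_1\mu_t,\qquad \sum_j\omega_j\phi_j^\top B_j(I_t,y_t)^2\phi_j\le c_2\mu_t .$$
Both sums vanish if $r_t=0$. Otherwise let $z_j=2^jr_t$, so that $\omega_j=\min(1,\sqrt k\,r_t/z_j)$, and apply Lemma 6. The terms of the first sum are nonnegative, and one of them has $z_j\in[1,2)$ and $\omega_j\ge\mu_t/2$. For the second sum, use $\omega_j\le\mu_t\max(1,1/z_j)$. The sum of $\max(1,1/z)(z^2+z^4/2)e^{-z^2}$ over any positive geometric sequence of ratio two is bounded by an absolute constant. This proves the claim.

Set $\eta=\min(1/2,c_1/(2c_2))$. Since $\ln\operatorname{Tr}e^W\ge\phi^\top W\phi$ for unit $\phi$,
$$\Psi_{T+1}\ge\frac{\eta c_1}{2}\sum_{t\le T}\mu_t\ge0 .$$

*The two losses.* It follows that $\mathbb E\ln Z_{T+1}\le D$. By (4), $\mathbb EN(\gamma)=O(D+kd\log(2/\gamma))$, and integration gives the distance bound. Integrating only up to $1/d$ gives
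$$\mathbb E\sum_t\min(\ell(q_t,I_t),1/d)=O(k\log k+k\log2d).$$
Also, (4) with $\gamma=2$ shows $\ln Z_{T+1}\ge-O(D)$. Hence $\alpha\,\mathbb E\Psi_{T+1}=O(D)$, and so $\mathbb E\sum_t\mu_t=O(\Psi_1)$. The gap bounds now follow from (5) and (6), using $\log k\cdot\log\log4d=O(\log^2k+\sqrt d)$. ∎

## 5 Learning Nearest Neighbor Partitions: Lower Bounds

### 5.1 From Overlapping Polyhedra to Partitions

Cells of distinct centers have disjoint interiors, which makes labels informative. Our lower bounds show that a partition can nevertheless imitate two *overlapping* polyhedra, with either label revealed on the overlap.

**Definition 13.** A *paired instance* in $\mathbb R^n$ consists of finite systems $Q,S_0,S_1$ of linear inequalities and a finite sequence of points $p_t$ and bits $\beta_t$. We require that $\|p_t\|\le2$ and that $p_t$ satisfies $Q$ and $S_{\beta_t}$ strictly. Round $t$ is *$\gamma$-critical* if $p_t$ is at distance at least $\gamma$ from the solution set of $Q\cup S_{1-\beta_t}$.

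By the usual volume argument, there are absolute constants $\kappa\in(0,1/8]$ and $d_0$ with the following property. For $d\ge d_0$, the space $\mathbb R^{\lfloor d/8\rfloor}$ contains $2^d$ unit vectors with pairwise inner products at most $1-4\kappa$. We call unit vectors satisfying this inequality *separated*.

**Lemma 14.** *Take $G$ paired instances in $\mathbb R^n$ that share $Q$, in which each $S_\beta$ has at most $m$ inequalities. Fix $G$ separated vectors in $\mathbb R^r$. Let $K=|Q|+2G(m+2)$, or $K=|Q|+2(m+1)$ if $G=1$. If $k\ge5K/4$ and $d\ge n+r+3$, there are queries $q_{g,t}\in\mathbb B_d$ and a distribution over $k$-tuples of unit centers such that:*

1. *The query $q_{g,t}$ is a fixed function of $g$, $p_{g,t}$ and $\beta_{g,1},\dots,\beta_{g,t-1}$. Its unique label is always $2g-1+\beta_{g,t}$.*
2. *If round $t$ of instance $g$ is $\gamma$-critical and $\gamma\le2\kappa$, then $\mathbb E\operatorname{dist}(q_{g,t},R_i)\ge\gamma/120$ for every other label $i$.*

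The proof is in Appendix B. Unit centers give the same cells under both similarities.

We present the $G$ instances one after another. Given the instances, the queries and labels do not depend on the draw of the centers, so neither do the learner's guesses. Thus, even for random instances,
$$\mathbb E[\text{total distance loss}]\ge\frac{\gamma}{120}\,\mathbb E[\text{number of wrong guesses in $\gamma$-critical rounds}].\tag{7}$$

### 5.2 Unrestricted Algorithms

**Theorem 15.** *Let $5\le k\le2^d$. For every randomized algorithm there are centers and a fixed finite query sequence on which its expected total distance loss is $\Omega(kd\log(2+k/d))$.*

*Proof.* By averaging, it suffices to give a random instance. If $d$ is bounded by a constant, so is $k$, and one round suffices: give a random label the center $e_1$, give the others $-e_1$, and query $e_1$. So assume $d$ is large. Put $r=\lfloor d/8\rfloor$, $G=\max(1,\lfloor k/15\rfloor)$ and $\gamma=2\kappa$. We give two constructions with $m=1$, and apply Lemma 14 to $G$ independent copies of each.

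*A knockout tournament gives $\Omega(kd)$.* Fix $2^L$ unit vectors in $\mathbb R^r$, with $L=\Omega(r)$, whose pairwise inner products have absolute value at most $1/8$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Play a knockout tournament among them, level by level. A match between a left player $a$ and a right player $a'$ produces the point $p_t=a-a'$ and a fresh fair bit $\beta_t$. The left player advances if $\beta_t=1$, and the right player advances otherwise. With $a^*$ the eventual champion, set
$$Q=\emptyset,\qquad S_0:\ \langle a^*,p\rangle\le\tfrac12,\qquad S_1:\ \langle a^*,p\rangle\ge-\tfrac12 .$$
If $a^*$ does not play in match $t$, then $|\langle a^*,p_t\rangle|\le1/4$ and both inequalities hold strictly. If it plays, it wins. Then $\langle a^*,p_t\rangle$ is at least $7/8$ when $\beta_t=1$ and at most $-7/8$ when $\beta_t=0$. So this is a paired instance, and the champion's $L$ matches are $3/8$-critical, hence $\gamma$-critical.

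The query for match $t$ depends only on earlier bits, so the guess is wrong with probability at least $1/2$. Whether the champion comes through match $t$ depends only on the bits of later matches. These two events are therefore independent. Each copy contributes at least $L/2$ expected wrong guesses in critical rounds. Here $K=4$ if $G=1$ and $K=6G$ otherwise, so $k\ge5K/4$. By (7), the loss is $\Omega(GL)=\Omega(kd)$. This proves the theorem for $k<2d$.

*A search over scales gives the logarithm.* Now let $k\ge2d$. Let $N$ be the largest power of two with $N\le k/(5r)$. Then $N\ge2$ and $\log N=\Omega(\log(2+k/d))$. Choose separated vectors $u_{a,j}\in\mathbb R^r$ for $a\in[r]$ and $j\in[N-1]$, and put
$$h_{a,j}(v)=\frac{\langle u_{a,j},v\rangle-1+4\kappa}{4\kappa}.$$
This function equals $1$ at $u_{a,j}$ and is at most $0$ at the other chosen vectors. On $(v,s,s')\in\mathbb R^{3r}$, let $Q$ consist of the $2rN$ inequalities
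$$s_a\ge0,\qquad s_a'\ge0,\qquad s_a\ge4^{j-N}h_{a,j}(v),\qquad s_a'\ge4^{-j}h_{a,j}(v).$$
Draw $\theta_1,\dots,\theta_r$ independently and uniformly from $\{0,\dots,N-1\}$, and set
$$S_0:\ \sum_a4^{N-\theta_a}s_a\le2,\qquad S_1:\ \sum_a4^{\theta_a+1}s_a'\le2 .$$
With $\xi=4^{-N}/(2r)$, define
$$p_{a,j}=\big(u_{a,j},\ 4^{j-N}e_a+\xi\mathbf 1,\ 4^{-j}e_a+\xi\mathbf 1\big).$$
This point has norm at most $2$ and satisfies $Q$ strictly. Give it the bit $\beta=0$ if $j\le\theta_a$, and $\beta=1$ otherwise. The left side of $S_\beta$ at this point is at most $1+\xi r4^N=3/2$, so $S_\beta$ holds strictly.

Now let $(v,s,s')$ satisfy $Q$ and $S_{1-\beta}$. If $j\le\theta_a$, then $4^{\theta_a+1-j}h_{a,j}(v)\le2$. If $j>\theta_a$, then $4^{j-\theta_a}h_{a,j}(v)\le2$. In both cases $h_{a,j}(v)\le1/2$, so $\|v-u_{a,j}\|\ge2\kappa$. Every round using one of these points is thus $\gamma$-critical.

For each $a$ in turn, present the $\log N$ points of a binary search for $\theta_a$. Each point is determined by earlier bits, and each bit is fair given the past. We have $K\le2rN+6G\le4k/5$ and $4r+3\le d$. By (7), the loss is $\Omega(Gr\log N)=\Omega(kd\log(2+k/d))$. ∎

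**Remark.** The first construction uses exponentially many rounds in $d$. The second uses $O(kd\log k)$ rounds.

For the gap, Appendix B places the coordinate construction of [STBO25] at $\lfloor k/2\rfloor$ separated locations.

**Proposition 16.** *For $2\le k\le2^d$, every algorithm has expected total gap loss $\Omega(k\sqrt d)$ on some instance.*

### 5.3 Polynomial-Time Algorithms

An algorithm is *polynomial-time* if, on rational queries, each guess takes time polynomial in $k$, $d$ and the bit length of its input so far.

We use the decisional Learning with Errors (LWE) assumption [Reg09] in the following form. There are a polynomially bounded modulus $P=P(\lambda)\ge4$ and an error distribution on integers of absolute value less than $P/8$ for which the following holds. Draw $s,a_1,a_2,\dots$ independently and uniformly from $\mathbb Z_P^\lambda$, and draw independent errors $e_t$. Then no polynomial-time algorithm distinguishes polynomially many samples $(a_t,\langle a_t,s\rangle+e_t\bmod P)$ from uniform samples with non-negligible advantage.

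**Theorem 17.** *Assume LWE. There are no constants $C,\epsilon>0$ for which a polynomial-time algorithm has expected total distance loss at most $(kd)^CT^{1-\epsilon}$ on all instances.*

*Proof.* Given $T$ samples $(a_t,b_t^0)$, draw fair bits $\beta_t$ and put $b_t=b_t^0+\beta_t\lfloor P/2\rfloor\bmod P$. Represent residues in $\{0,\dots,P-1\}$, and set
$$B=(\lambda+2)P^2,\qquad w_t=(a_t,b_t,1),\qquad p_t=w_tw_t^\top/B .$$
We view $p_t$ as a vector in the unit ball of dimension $n=(\lambda+2)^2$.

Suppose first that these are LWE samples. For an integer $j$, let $\operatorname{Dec}(j)=0$ if $\operatorname{dist}(j,P\mathbb Z)<P/4$, and $\operatorname{Dec}(j)=1$ otherwise. The integer $J_t=b_t-\langle a_t,s\rangle$ satisfies $|J_t|\le B$ and $\operatorname{Dec}(J_t)=\beta_t$. With $\nu_j=(-s,1,-j)$, we have
$$\langle p_t,\nu_j\nu_j^\top\rangle=(J_t-j)^2/B .$$
Let $Q=\emptyset$. Let $S_\beta$ require $\langle p,\nu_j\nu_j^\top\rangle\ge1/(2B)$ for every integer $|j|\le B$ with $\operatorname{Dec}(j)\ne\beta$. Then $p_t$ satisfies $S_{\beta_t}$ strictly, and it violates the inequality $j=J_t$ of $S_{1-\beta_t}$ by $1/(2B)$. Since $\|\nu_j\|^2\le2B^2$, every round is $\gamma$-critical for $\gamma=\min(2\kappa,1/(4B^3))$.

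Apply Lemma 14 with $G=r=1$, $m=2B+1$, $k=5(m+1)$ and $d=n+4$. By formula (9) in Appendix B, the queries can be computed in polynomial time from the $p_t$ and $\beta_t$, without knowing $s$. Run the supposed algorithm on them, enforcing its time bound, and count its wrong guesses.

Choose a polynomial $T\ge\lambda$ so large that $120(kd)^CT^{1-\epsilon}/\gamma\le T/8$. For LWE samples, (7) and Markov's inequality show that the count is at most $T/4$ with probability at least $1/2$. For uniform samples, $\beta_t$ is independent of everything the learner has seen when it guesses. By Azuma's inequality, the count is then at most $T/4$ with probability $e^{-\Omega(T)}$. This distinguishes the two cases. ∎

**Remark.** One coordinate of the $t$th query has about $t$ bits. The theorem does not cover queries of fixed precision, and it does not rule out an efficient algorithm for the Euclidean gap bound alone.

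## A Omitted Proofs from Section 3

*Proof of Lemma 8.* Take $z'\in P$ with $\|z-z'\|\le\zeta$. We may assume $z'\notin\mathbb B_d$. Walk from $z'$ toward a point of $P\cap\mathbb B_d$, and let $z''\in P$ be the first point reached in the ball. Then $\|z''\|=1$ and $\langle z'',z'-z''\rangle\ge0$. Hence $\|z'-z''\|^2\le\|z'\|^2-1\le3\zeta$, and $\|z-z''\|\le\zeta+\sqrt{3\zeta}\le3\sqrt\zeta$. ∎

*Proof of Theorem 7 for $k<d$.* For each diagram, choose a $d\times k$ matrix $U$ with orthonormal columns whose span contains the gradients of all the $f_i$. Then $R_i=\{z:U^\top z\in\widetilde R_i\}$ for a diagram $\widetilde R$ in $\mathbb R^k$.

Put $\zeta=\epsilon^2/18$. By Lemma 9, the diagrams $\widetilde R$ fall into $\exp(O(k^2\log(k/\zeta)))$ classes of diameter at most $\zeta$. By the volume bound in a normed space of dimension $kd$, the matrices $U$ fall into $(O(1)/\zeta)^{kd}$ classes of operator-norm diameter at most $\zeta$. The number of pairs of classes is $\exp(O(k^2\log k+kd\log(2/\epsilon)))$, as required.

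Suppose $R$ and $R'$ give the same pair, and let $z\in R_i\cap\mathbb B_d$. Some $w\in\widetilde R_i'$ has $\|w-U^\top z\|\le\zeta$, and so $\|w-U'^\top z\|\le2\zeta$. The point $z+U'(w-U'^\top z)$ lies in $R_i'$ and is within $2\zeta$ of $z$. Lemma 8 and symmetry give $\mathsf h(R,R')\le3\sqrt{2\zeta}=\epsilon$. ∎

## B Omitted Proofs from Section 5

We first simulate a linear decision tree by a nearest neighbor partition, using a standard lexicographic perturbation.

Consider a binary tree with $k$ leaves and an affine function $h_v:\mathbb R^n\to\mathbb R$ at each internal node $v$. For a leaf $i$ below $v$, let $\sigma_{vi}=\pm1$ indicate which subtree of $v$ contains $i$. The polyhedron of leaf $i$ is
$$L_i=\{p:\sigma_{vi}h_v(p)\ge0\text{ for all ancestors $v$ of $i$}\}.$$

**Lemma 18.** *Take finitely many points $p$ of norm at most $\sqrt6$, each satisfying the inequalities of some leaf strictly. Put $q(p)=(p,1,0)/3\in\mathbb B_{n+2}$. There are unit centers in $\mathbb R^{n+2}$, one per leaf, such that each $q(p)$ lies only in the cell of its leaf, and*
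$$\operatorname{dist}(q(p),R_i)\ge\tfrac1{24}\min(1,\operatorname{dist}(p,L_i))\qquad\text{for every }i.$$

*Proof.* For small $\eta>0$, let $w_i\in\mathbb R^{n+1}$ be the coefficient vector of the affine function $\sum_v\eta^{\operatorname{depth}(v)}\sigma_{vi}h_v$, summed over the ancestors of $i$. Put $\tau=\eta^k$ and
$$x_i=\big(\tau w_i,\sqrt{1-\tau^2\|w_i\|^2}\big).$$
Let $v$ be the lowest common ancestor of leaves $i\ne j$. The terms above $v$ cancel in $w_i-w_j$, and the last coordinates of $x_i$ and $x_j$ differ by $O(\tau^2)$. Since $\operatorname{depth}(v)<k$, as $\eta\to0$ with the tree fixed we have
$$\langle x_i-x_j,(z,t,s)\rangle=\tau\eta^{\operatorname{depth}(v)}\big(2t\,\sigma_{vi}h_v(z/t)+O(\eta)\big),\tag{8}$$
uniformly over bounded sets of $(z,t,s)$ with $t\ge1/2$. Evaluating at $(p,1,0)$ proves the first claim for small $\eta$.

For the second, suppose $\gamma=\min(1,\operatorname{dist}(p,L_i))>0$. Every $(z,t,s)$ in the closed ball of radius $\gamma/8$ about $(p,1,0)$ satisfies
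$$\|z/t-p\|\le\tfrac87\cdot\tfrac\gamma8(1+\sqrt6)<\gamma .$$
So $\min_v\sigma_{vi}h_v(z/t)$ is negative on this ball, and by compactness it is bounded away from zero. At each point of the ball, apply (8) with a minimizing $v$ and a leaf $j$ in its other subtree. This shows that the ball misses $R_i$ for all small $\eta$. Since $R_i$ is a cone, dividing by three gives the bound. There are finitely many pairs $(p,i)$, so one $\eta$ serves them all. ∎

*Proof of Lemma 14.* We add a coordinate that separates the two labels of an instance but reveals nothing about the next bit. For instance $g$, start with the interval $((g-1)/G,g/G)$. In round $t$, let $z_{g,t}$ be the midpoint of the current interval. Keep the upper half if $\beta_{g,t}=0$ and the lower half otherwise. Let $z_g^*$ be the midpoint of the final interval.

Then $z_{g,t}$ depends only on $g$ and earlier bits. Moreover, $z_{g,t}<z_g^*$ if $\beta_{g,t}=0$, and $z_{g,t}>z_g^*$ if $\beta_{g,t}=1$. With $u_1,\dots,u_G$ the separated vectors, set
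$$q_{g,t}=(p_{g,t},\,u_g,\,z_{g,t},\,1,\,0)/3.\tag{9}$$
Queries and centers are padded with zeros up to dimension $d$, which changes no label or distance.

Build a tree on the variables $(p,u,z)$. To *test* an inequality means to add a node whose violating branch is a leaf.

1. Test the inequalities of $Q$ in turn.
2. Split on $z$ at the points $z_1^*<1/G<z_2^*<\dots<z_G^*$. This gives $2G$ branches, indexed in order by $(1,0),(1,1),\dots,(G,1)$.
3. On branch $(g,\beta)$, test the inequalities of $S_\beta$ from instance $g$. If $G>1$, also test $\langle u_g,u\rangle\ge1-2\kappa$. The leaf that passes all these tests is the *main leaf* $(g,\beta)$.

This tree has at most $K$ leaves. Add tests of the constant inequality $1\ge0$ until there are exactly $k$. At least $k/5$ leaves then have an empty polyhedron.

The point $(p_{g,t},u_g,z_{g,t})$ has norm at most $\sqrt6$ and strictly satisfies the inequalities of the main leaf $(g,\beta_{g,t})$. Apply Lemma 18 to these points. Give the main leaf $(g,\beta)$ the label $2g-1+\beta$. Assign the remaining labels to the other leaves by a uniformly random bijection. This proves the first assertion.

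For the second, consider a $\gamma$-critical round of instance $g$. The point is at distance at least $\gamma$ from the polyhedron of the other main leaf of $g$. It is at distance at least $2\kappa\ge\gamma$ from those of all other main leaves, by the test on $u$. Lemma 18 gives distance at least $\gamma/24$ for these labels. Any remaining label belongs to an empty polyhedron with probability at least $1/5$, and then its cell is at distance at least $1/24$. ∎

*Proof of Proposition 16.* For bounded $d$, use the one-round instance from Theorem 15. Otherwise let $r=\lfloor d/8\rfloor$. For $g\le\lceil k/2\rceil$, take separated vectors $u_g\in\mathbb R^r$ and independent uniform $\sigma_g\in\{\pm1\}^r$. Use the unit centers
$$\big(\sqrt{1-\kappa^2}\,u_g,\ \pm\kappa\sigma_g/\sqrt r\big),$$
deleting one from the last pair if $k$ is odd. Query $(u_g,e_a)/\sqrt2$ once for each $g\le\lfloor k/2\rfloor$ and $a\in[r]$.

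The correct center is the member of pair $g$ selected by the fresh sign $\sigma_{g,a}$, so each guess is wrong with probability at least $1/2$. The other member has inner-product gap $\sqrt2\kappa/\sqrt r$. Centers of other pairs have gap at least $4\kappa\sqrt{(1-\kappa^2)/2}$, which is larger. For unit centers, the Euclidean gap is at least half the inner-product gap. Summing over the $r\lfloor k/2\rfloor$ rounds gives $\Omega(k\sqrt d)$ for both similarities. ∎
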